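\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\CCBC}{\mathsf{CCBC}}
\newcommand{\ECCBC}{\mathsf{ECCBC}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\bg}{\boldsymbol\gamma}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\pos}[1]{\left[#1\right]_{+}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Capacity-Constrained Wasserstein Barycenters:\\
Existence and Duality from a Maximizing Sequence}
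\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Malagoda Gamage's existence and
strong duality theorems for capacity-constrained Wasserstein barycenters,
with and without entropy regularization.  The clipped Gibbs densities of any
dual maximizing sequence are Cauchy in $L^2$, and their limit is the
regularized optimizer.  This gives existence, uniqueness, duality, and the
Gibbs formula at once.  The optimizers are again Cauchy as the regularization
vanishes, which gives the unregularized theorem for arbitrary finite
capacities, and entropy selection in total variation.  The proof uses no
minimax theorem, no separation theorem, and no weak compactness.
\end{abstract}

\section{Introduction}\label{sec:introduction}

A Wasserstein barycenter of probability measures $\nu_1,\ldots,\nu_p$ is a
measure to which all of them can be transported at least weighted cost
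\cite{AC}.  Malagoda Gamage \cite{MG} introduced the variant in which the
$i$th transport plan must lie below a given finite measure, its capacity.  The
central result of that paper is strong duality over continuous potentials,
both for this problem and for its entropy regularization.  It is accompanied by
existence of optimizers, uniqueness and a clipped Gibbs formula in the
regularized case, and convergence as the regularization vanishes.  We collect
these statements in Theorem~\ref{thm:main} and prove all of them.

In \cite{MG}, each duality formula comes from Sion's minimax theorem
\cite{Sion} and weak-* compactness in $L^\infty$.  Existence and convergence
are proved separately, by weak compactness of measures and lower
semicontinuity.  For two marginals, the unregularized duality is due to Levin;
see \cite[Theorem~4.6.14]{RR}.  The closest elementary proof is that of Korman,
McCann, and Seis \cite{KMS}, for two marginals and a capacity with bounded,
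compactly supported Lebesgue density.  They penalize the marginal constraints,
solve the penalized problem by weak-* compactness, obtain $L^2$ potentials from
its Euler--Lagrange equation, and remove the penalty by a second compactness
argument.  Without capacities, one can instead start by constructing a
maximizer of the entropic dual \cite{DMG,MG2,BG}.  With capacities there may
be none (Remark~\ref{rem:nonattainment}).

Our first step is to read the regularized optimizer off the dual problem.
Every family of potentials has an explicit clipped Gibbs density,
\[
\min\bigl\{h_i(x,y),\,
e^{(\phi_i(x)+\psi_i(y)-c_i(x,y))/\epsilon}\bigr\}.
\]
We evaluate the dual objective at a convex combination of two families of
potentials.  Equal weights show that these densities converge along every
maximizing sequence.  The weights $1-1/n$ and $1/n$ show that the limit has the
required marginals and closes the duality gap.  Our second step is to let
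$\epsilon\downarrow0$.  Since a capacity can serve as its own reference measure,
this reaches the unregularized problem with no assumption on the densities of
the capacities.

The ingredients have classical origins.  Moving a dual maximizer slightly
toward an arbitrary point is the device in the textbook proof of the minimax
theorem for strictly convex functions, where the general case also follows by
regularization \cite[Chapter~VI, Proposition~2.1]{ET}.  We apply it to
approximate maximizers.  Replacing compactness by a midpoint estimate is
familiar from the Hilbert projection theorem and from Csisz\'ar's
$I$-projection \cite{Cs}.  Limits of densities along dual maximizing sequences
are the generalized dual solutions of Csisz\'ar and Mat\'u\v{s}
\cite[Section~9]{CM}, who treat finitely many constraints in a setting where the
limit need not be feasible.  The monotonicity argument for
$\epsilon\downarrow0$ is standard in Tikhonov-type regularization; compare
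\cite{Halpern}.  The contribution here is to combine these ideas into a proof
that needs only one-variable calculus, basic measure theory, and the
completeness of $L^2$.

Section~\ref{sec:problem} states the theorem and puts both problems in one
notation.  Section~\ref{sec:entropic} solves the regularized problem, and
Section~\ref{sec:zero} passes to the limit.  Section~\ref{sec:discussion}
comments on the scope of the argument.

\section{The capacity-constrained barycenter problem}\label{sec:problem}

Fix a compact set $K\subset\R^d$ and an integer $p\ge2$.  For $i=1,\ldots,p$, the
data are a Borel probability measure $\nu_i$ on $K$, a cost
$c_i\in C(K\times K)$, a finite nonnegative Borel measure
$\widetilde\gamma_i$ on $K\times K$, and a weight $\lambda_i>0$, with
$\sum_i\lambda_i=1$.

\subsection{Primal and dual problems}

\begin{definition}[Feasible tuples and barycenters]
A tuple $\bg=(\gamma_1,\ldots,\gamma_p)$ of measures with
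$0\le\gamma_i\le\widetilde\gamma_i$ is \emph{feasible} if each $\gamma_i$ has
first marginal $\nu_i$ and all the $\gamma_i$ have the same second marginal.
Set
\[
\CCBC:=\inf_{\bg\text{ feasible}}\ \sum_{i=1}^p\lambda_i\int c_i\dd\gamma_i .
\]
The second marginal of a minimizing tuple is a \emph{capacity-constrained
barycenter}.
\end{definition}

As in \cite{MG}, we assume throughout that a feasible tuple exists.  The next
hypothesis concerns only the regularized problem.

\begin{assumption}[Bounded capacity densities]\label{ass:densities}
There are a probability measure $\eta$ on $K$, a constant $M>0$, and Borel
functions $0\le h_i\le M$ such that $\widetilde\gamma_i=h_i\xi_i$, where
$\xi_i:=\nu_i\otimes\eta$.
\end{assumption}

\begin{definition}[Regularized problem]
Under Assumption~\ref{ass:densities}, let
$\mathcal H(\bg):=\sum_i\lambda_i\KL(\gamma_i\mid\xi_i)$, where
$\KL(q\xi\mid\xi):=\int q\log q\dd\xi$ and $0\log0:=0$.  For $\epsilon>0$, set
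\[
\ECCBC_{\epsilon,\eta}
:=\inf_{\bg\text{ feasible}}
\Bigl\{\sum_{i=1}^p\lambda_i\int c_i\dd\gamma_i+\epsilon\mathcal H(\bg)\Bigr\}.
\]
\end{definition}

The dual variables form the vector space
\[
\A_0:=\Bigl\{a=(\phi_i,\psi_i)_{i=1}^p:\
\phi_i,\psi_i\in C(K),\ \sum_i\lambda_i\psi_i=0\Bigr\}.
\]
For $a\in\A_0$, write $s_i^a(x,y):=\phi_i(x)+\psi_i(y)-c_i(x,y)$.  For
$\epsilon,h\ge0$ and $s\in\R$, put
\begin{equation}\label{eq:Phi}
\Phi_{\epsilon,h}(s):=\max_{0\le r\le h}\{sr-\epsilon\rho(r)\},
\qquad \rho(r):=r\log r-r .
\end{equation}
In particular, $\Phi_{0,h}(s)=h\pos{s}$.

\begin{theorem}[Existence, strong duality, and entropy selection]
\label{thm:main}\leavevmode
\begin{enumerate}[label=\textup{(\roman*)}]
\item For arbitrary finite capacities, the infimum $\CCBC$ is attained, and
\begin{equation}\label{eq:dual}
\CCBC=\sup_{a\in\A_0}\sum_{i=1}^p\lambda_i
\Bigl[\int\phi_i\dd\nu_i-\int\pos{s_i^a}\dd\widetilde\gamma_i\Bigr].
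\end{equation}

\item Under Assumption~\ref{ass:densities}, for each $\epsilon>0$ the
regularized problem has exactly one minimizing tuple
$\bg_\epsilon=(q_{i,\epsilon}\xi_i)_i$, hence exactly one barycenter, and
\begin{equation}\label{eq:edual}
\ECCBC_{\epsilon,\eta}=\epsilon+\sup_{a\in\A_0}\sum_{i=1}^p\lambda_i
\Bigl[\int\phi_i\dd\nu_i-\int\Phi_{\epsilon,h_i}(s_i^a)\dd\xi_i\Bigr].
\end{equation}
Along every maximizing sequence, $\min\{h_i,e^{s_i^a/\epsilon}\}$ converges to
$q_{i,\epsilon}$ in $L^2(\xi_i)$.  In particular, if $a$ is a maximizer, then
$q_{i,\epsilon}=\min\{h_i,e^{s_i^a/\epsilon}\}$ holds $\xi_i$-a.e.

\item Under Assumption~\ref{ass:densities}, exactly one tuple $\overline{\bg}$
minimizes $\mathcal H$ among the tuples attaining $\CCBC$.  For every
$\epsilon>0$,
\begin{equation}\label{eq:rate}
0\le\ECCBC_{\epsilon,\eta}-\CCBC\le\epsilon\mathcal H(\overline{\bg}).
\end{equation}
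As $\epsilon\downarrow0$, the plans $\bg_\epsilon$ and their barycenter converge
in total variation to $\overline{\bg}$ and its barycenter.
\end{enumerate}
\end{theorem}

Part (i) corresponds to Theorems~3.7 and~3.9 of \cite{MG}, part (ii) to
Theorems~4.14, 4.15, and~4.18, and part (iii) to Theorem~5.2.  Two conclusions
are stronger here: \cite{MG} obtains the Gibbs relation only when a dual
maximizer exists, and only weak convergence in (iii).

\subsection{A common density formulation}

Write $\widetilde\gamma_i=h_i\sigma_i$, with $\sigma_i$ a finite nonnegative
measure and $0\le h_i\le M$.  We shall use two such representations:
\begin{itemize}
\item[(U)] $\sigma_i=\widetilde\gamma_i$ and $h_i=M=1$, which is always
available;
\item[(E)] $\sigma_i=\xi_i$, with $h_i$ and $M$ as in
Assumption~\ref{ass:densities}.
\end{itemize}
The lemma and the two propositions below hold for either choice.

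Regard a tuple of functions on $K\times K$, such as $c$, $h$, or $s^a$, as one
function on $\Omega:=\{1,\ldots,p\}\times K\times K$.  Give $\Omega$ the finite
measure $m:=\sum_i\lambda_i\,\delta_i\otimes\sigma_i$, and let $\|\cdot\|$ be the
norm of $L^2(m)$.  By the Radon--Nikodym theorem, the tuples with
$0\le\gamma_i\le\widetilde\gamma_i$ are exactly the tuples $(q_i\sigma_i)_i$ with
$q$ in the closed set
\[
B:=\{q\in L^2(m):0\le q\le h\}.
\]
We call $q\in B$ feasible if its tuple is.  For $q\in B$ and $\epsilon\ge0$, let
\[
C(q):=\int cq\dd m,\qquad
R(q):=\int\rho(q)\dd m,\qquad
F_\epsilon(q):=C(q)+\epsilon R(q).
\]
The Lagrangian and the dual objective are
\begin{align*}
L_\epsilon(q,a)&:=\sum_i\lambda_i\int\phi_i\dd\nu_i
+\int\bigl(\epsilon\rho(q)-s^aq\bigr)\dd m,\\
D_\epsilon(a)&:=\sum_i\lambda_i\int\phi_i\dd\nu_i
-\int\Phi_{\epsilon,h}(s^a)\dd m .
\end{align*}
Since $\rho$ is continuous on $[0,M]$, the functionals $C$, $R$, and
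$L_\epsilon(\cdot,a)$ are bounded on $B$ and, by bounded convergence, continuous
for $\|\cdot\|$.

\begin{lemma}[Two properties of the Lagrangian]\label{lem:L}\leavevmode
\begin{enumerate}[label=\textup{(\alph*)}]
\item For $q\in B$ and $\epsilon\ge0$, the map
$a\mapsto L_\epsilon(q,a)-F_\epsilon(q)$ is linear.  It vanishes identically if
and only if $q$ is feasible.  In particular, the feasible set is closed in $B$.
\item For $\epsilon>0$ and $a\in\A_0$, let
$G_\epsilon(a):=\min\{h,e^{s^a/\epsilon}\}\in B$.  Then
$D_\epsilon(a)=L_\epsilon(G_\epsilon(a),a)$, and
\begin{equation}\label{eq:key}
L_\epsilon(q,a)\ge D_\epsilon(a)+\frac{\epsilon}{2M}\|q-G_\epsilon(a)\|^2
\qquad\text{for all }q\in B.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $\alpha_i$ and $\beta_i$ are the two marginals of $q_i\sigma_i$, then
\[
L_\epsilon(q,a)-F_\epsilon(q)
=\sum_i\lambda_i\Bigl[\int\phi_i\dd(\nu_i-\alpha_i)-\int\psi_i\dd\beta_i\Bigr].
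\]
This is linear in $a$, and it is zero for feasible $q$.  Conversely, suppose it
is zero for all $a$, and let $f$ range over $C(K)$.  Taking $\phi_i=f$ and all
other potentials zero gives $\alpha_i=\nu_i$.  For $i\ne j$, taking
$\psi_i=f/\lambda_i$, $\psi_j=-f/\lambda_j$, and all other potentials zero gives
$\beta_i=\beta_j$.

(b) Fix numbers $s\in\R$ and $h\in(0,M]$.  Put $f(r):=\epsilon\rho(r)-sr$ and
$g:=\min\{h,e^{s/\epsilon}\}$.  Since $f'(r)=\epsilon\log r-s$, either $f'(g)=0$,
or $g=h$ and $f'(g)<0$.  In both cases $f'(g)(r-g)\ge0$ on $[0,h]$.  Also
$f''(r)=\epsilon/r\ge\epsilon/M$ on $(0,h]$.  Taylor's formula, with continuity
at $r=0$, gives
\[
f(r)\ge f(g)+\frac{\epsilon}{2M}(r-g)^2\qquad(0\le r\le h),
\]
and so $f(g)=-\Phi_{\epsilon,h}(s)$.  Both conclusions are trivial for $h=0$.
Integrate them against $m$.
\end{proof}

\section{Entropy regularization: existence and strong duality}
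\label{sec:entropic}

The following proposition is the main step.

\begin{proposition}[The optimizer as a limit of Gibbs densities]
\label{prop:entropic}
Let $\epsilon>0$.  There is a feasible $q_\epsilon$ such that
$G_\epsilon(a_n)\to q_\epsilon$ in $L^2(m)$ whenever
$D_\epsilon(a_n)\to\sup D_\epsilon$.  It satisfies
$F_\epsilon(q_\epsilon)=\sup D_\epsilon$ and
\begin{equation}\label{eq:growth}
F_\epsilon(q)\ge F_\epsilon(q_\epsilon)+\frac{\epsilon}{2M}\|q-q_\epsilon\|^2
\qquad\text{for every feasible }q.
\end{equation}
\end{proposition}

\begin{proof}
Drop the subscript from $F,L,D,G$, and put $\kappa:=\epsilon/(2M)$ and
$S:=\sup D$.  By Lemma~\ref{lem:L},
\begin{equation}\label{eq:weak}
F(q)\ge D(a)+\kappa\|q-G(a)\|^2
\qquad\text{for feasible $q$ and all }a\in\A_0,
\end{equation}
so $S$ is finite.  Since $L$ is affine in the potentials, for $a,b\in\A_0$ and
$z=(1-t)a+tb$ we have
\begin{equation}\label{eq:mix}
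S\ge D(z)=(1-t)\,L(G(z),a)+t\,L(G(z),b).
\end{equation}

\emph{Take $t=1/2$.}  Applying \eqref{eq:key} to both terms of \eqref{eq:mix}
gives
\[
2S-D(a)-D(b)
\ge\kappa\|G(z)-G(a)\|^2+\kappa\|G(z)-G(b)\|^2
\ge\frac\kappa2\|G(a)-G(b)\|^2 .
\]
Thus $G$ maps maximizing sequences to Cauchy sequences, all with the same limit
$q_\epsilon\in B$.

\emph{Take $t=1/n$.}  Fix $b\in\A_0$, choose $a_n$ with $D(a_n)\ge S-n^{-2}$, and
let $z_n:=(1-\frac1n)a_n+\frac1nb$.  Since $L(G(z_n),a_n)\ge D(a_n)$,
\eqref{eq:mix} gives
\[
S\ge D(z_n)\ge\Bigl(1-\frac1n\Bigr)\Bigl(S-\frac1{n^2}\Bigr)
+\frac1n\,L(G(z_n),b).
\]
As $L(G(z_n),b)\ge D(b)$, the sequence $(z_n)$ is maximizing, and therefore
$G(z_n)\to q_\epsilon$.  Comparing the two ends of the same display gives
$L(G(z_n),b)\le S+1/n$.  In the limit,
\[
L(q_\epsilon,b)\le S\qquad\text{for every }b\in\A_0 .
\]

A linear functional that is bounded above is zero.  Hence, by
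Lemma~\ref{lem:L}(a), $q_\epsilon$ is feasible and $F(q_\epsilon)\le S$.  On the
other hand, \eqref{eq:weak} along a maximizing sequence yields
$F(q)\ge S+\kappa\|q-q_\epsilon\|^2$ for every feasible $q$.  This proves
$F(q_\epsilon)=S$ and \eqref{eq:growth}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(ii)}]
Use representation (E).  Feasible plans have mass one, so $\mathcal H=1+R$ on
feasible tuples and the regularized objective is $\epsilon+F_\epsilon$.  By
\eqref{eq:growth}, $q_\epsilon$ is its only minimizer.  The identity
$F_\epsilon(q_\epsilon)=\sup D_\epsilon$ is \eqref{eq:edual}.  The convergence of
the Gibbs densities is part of Proposition~\ref{prop:entropic}, and a maximizer
is a constant maximizing sequence.
\end{proof}

\begin{remark}[Complementarity]
The remaining relations in \cite[Theorem~4.18]{MG} can now be read off.  The
marginal equations there say that $q_\epsilon$ is feasible.  For a maximizer
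$a$, the field $w_i:=\min\{0,\epsilon\log h_i-s_i^a\}$ on $\{h_i>0\}$ is nonzero
only where $e^{s_i^a/\epsilon}>h_i$.  There $q_{i,\epsilon}=h_i$, so
$w_i(h_i-q_{i,\epsilon})=0$ almost everywhere on $\{h_i>0\}$.
\end{remark}

\begin{remark}[A dual maximizer need not exist]\label{rem:nonattainment}
Let $K=\{0,1\}$ and $p=2$, and let $\nu_1=\nu_2=\eta$ be uniform.  Take $h_1=1$
and $h_2=2\cdot\mathbf 1_{\{x\le y\}}$.  The first capacity forces
$\gamma_1=\xi_1$, so the barycenter is $\eta$.  The second then forces
$\gamma_2=\frac12(\delta_{(0,0)}+\delta_{(1,1)})$.  This tuple is feasible, and
the density of $\gamma_2$ vanishes at $(0,1)$, where
$\min\{h_2,e^{s_2^a/\epsilon}\}>0$ for every $a$.  So the supremum in
\eqref{eq:edual} is not attained.
\end{remark}

\section{The zero-regularization limit and unregularized duality}
\label{sec:zero}

The rest of the theorem follows from \eqref{eq:growth}.

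\begin{proposition}[Convergence of the optimizers]\label{prop:zero}
As $\epsilon\downarrow0$, the densities $q_\epsilon$ converge in $L^2(m)$ to a
feasible $\overline q$, and
\[
C(\overline q)=\min_{q\text{ feasible}}C(q)=\sup D_0 .
\]
Among the feasible minimizers of $C$, the density $\overline q$ is the unique
minimizer of $R$.
\end{proposition}

\begin{proof}
Let $0<\delta<\epsilon$.  Add \eqref{eq:growth} for $\epsilon$ at $q=q_\delta$ to
\eqref{eq:growth} for $\delta$ at $q=q_\epsilon$.  The costs cancel, leaving
\[
(\epsilon-\delta)\bigl(R(q_\delta)-R(q_\epsilon)\bigr)
\ge\frac{\epsilon+\delta}{2M}\|q_\delta-q_\epsilon\|^2 .
\]
Hence $\|q_\delta-q_\epsilon\|^2\le2M\bigl(R(q_\delta)-R(q_\epsilon)\bigr)$.  So
the bounded function $\epsilon\mapsto R(q_\epsilon)$ is monotone and has a limit
at $0$, and the same inequality shows that $(q_\epsilon)$ is Cauchy as
$\epsilon\downarrow0$.  Its limit $\overline q$ is feasible by
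Lemma~\ref{lem:L}(a).  Letting $\epsilon\downarrow0$ in \eqref{eq:growth} gives
$C(q)\ge C(\overline q)$ for all feasible $q$.

By \eqref{eq:Phi}, $|D_\epsilon-D_0|\le\epsilon\,m(\Omega)\max_{[0,M]}|\rho|$ on
all of $\A_0$.  Therefore
\[
\sup D_0=\lim_{\epsilon\downarrow0}\,(\sup D_\epsilon)
=\lim_{\epsilon\downarrow0}F_\epsilon(q_\epsilon)=C(\overline q).
\]

Finally, let $q$ be any feasible minimizer of $C$.  Then
$C(q)\le C(q_\epsilon)$, so \eqref{eq:growth} gives
$R(q)\ge R(q_\epsilon)+\|q-q_\epsilon\|^2/(2M)$.  In the limit,
$R(q)\ge R(\overline q)+\|q-\overline q\|^2/(2M)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(i)} and \textup{(iii)}]
In representation (U), $D_0$ is the objective in \eqref{eq:dual}, so (i) is
contained in Proposition~\ref{prop:zero}.

For (iii), use representation (E) and let
$\overline{\bg}:=(\overline q_i\xi_i)_i$.  Since $\mathcal H=1+R$ on feasible
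tuples, Proposition~\ref{prop:zero} identifies $\overline{\bg}$ as the unique
optimal tuple of least entropy.  Convergence of the densities in $L^2(m)$
implies convergence in total variation of the plans, and hence of their
marginals.  The lower bound in \eqref{eq:rate} holds because $\rho\ge-1$ and
$m(\Omega)=1$ give $\mathcal H\ge0$.  The upper bound follows by inserting
$\overline{\bg}$ in the regularized problem.
\end{proof}

\begin{remark}[Capacity multipliers]
For given $a\in\A_0$, the largest function $w_i$ with $w_i\le0$ and
$\phi_i+\psi_i+w_i\le c_i$ is the continuous function $-\pos{s_i^a}$.  Thus
\eqref{eq:dual} is equivalent to the multiplier form
\cite[Corollary~3.10]{MG}, in which
$\sum_i\lambda_i\bigl(\int\phi_i\dd\nu_i+\int w_i\dd\widetilde\gamma_i\bigr)$ is
maximized over $a$ and all such continuous $w_i$.
\end{remark}

\section{Discussion and future directions}\label{sec:discussion}

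The proof takes limits only of densities, never of potentials.  This is why
duality over continuous potentials needs no approximation step and no a priori
bound on the potentials, and why the failure of dual attainment is harmless.

Compactness of $K$ served only to make the costs and potentials bounded.  The
proof applies unchanged on a separable metric space, with bounded Borel costs
and bounded continuous potentials.  The barycenter structure entered only
through Lemma~\ref{lem:L}(a).  For a single plan with prescribed marginals $\mu$
and $\nu$, take $a=(u,v)\in C(K)^2$ and replace
$\sum_i\lambda_i\int\phi_i\dd\nu_i$ by $\int u\dd\mu+\int v\dd\nu$.  The same
argument then gives two-marginal capacity-constrained duality, with or without
entropy.

The method gives no rate for the convergence of $\bg_\epsilon$ to
$\overline{\bg}$, and it does not decide when the dual supremum is attained.
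Remark~\ref{rem:nonattainment} shows that attainment requires more than
feasibility and bounded capacity densities.

\begin{thebibliography}{99}

\bibitem{AC}
M.~Agueh and G.~Carlier,
Barycenters in the Wasserstein space,
\emph{SIAM J. Math. Anal.} 43 (2011), 904--924.

\bibitem{BG}
Z.~Brannan and A.~Gerolin,
Entropy optimal transport with integrable costs: duality and convergence of the
Sinkhorn algorithm, arXiv:2612.50181.

\bibitem{Cs}
I.~Csisz\'ar,
$I$-divergence geometry of probability distributions and minimization problems,
\emph{Ann. Probab.} 3 (1975), 146--158.

\bibitem{CM}
I.~Csisz\'ar and F.~Mat\'u\v{s},
Generalized minimizers of convex integral functionals, Bregman distance,
Pythagorean identities,
\emph{Kybernetika} 48 (2012), 637--689; arXiv:1202.0666.

\bibitem{DMG}
S.~Di~Marino and A.~Gerolin,
An optimal transport approach for the Schr\"odinger bridge problem and
convergence of Sinkhorn algorithm,
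\emph{J. Sci. Comput.} 85 (2020), article 27.

\bibitem{ET}
I.~Ekeland and R.~Temam,
\emph{Convex Analysis and Variational Problems},
North-Holland, Amsterdam, 1976.

\bibitem{Halpern}
B.~Halpern,
Fixed points of nonexpanding maps,
\emph{Bull. Amer. Math. Soc.} 73 (1967), 957--961.

\bibitem{KMS}
J.~Korman, R.~J. McCann, and C.~Seis,
A penalization approach to linear programming duality with application to
capacity constrained transport, arXiv:1309.3022.

\bibitem{MG}
C.~Malagoda Gamage,
Capacity-constrained Wasserstein barycenters: existence, duality, and entropic
regularization, arXiv:2609.19054.

\bibitem{MG2}
C.~Malagoda Gamage,
Continuous dual maximizers for fixed-reference entropy-regularized Wasserstein
barycenters, arXiv:2609.20316.

\bibitem{RR}
S.~T. Rachev and L.~R\"uschendorf,
\emph{Mass Transportation Problems, Vol.~I: Theory},
Springer, New York, 1998.

\bibitem{Sion}
M.~Sion,
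On general minimax theorems,
\emph{Pacific J. Math.} 8 (1958), 171--176.

\end{thebibliography}

\end{document}
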